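# On the possibility of estimating densities in the extreme tail: an exact smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ independent observations with density $f$, and let $\xi(s)$ be the local extreme value index of $f$ at the quantile of order $1-e^{-s}$. Suppose that beyond a given point $\xi$ stays in an interval $[a,b]$ with $-1/2<a<b$, and that $|\xi^{(k)}|\le\mu_1\cdots\mu_k$ beyond given points $s_k$, where $\mu_k$ is nondecreasing. No domain of attraction condition is imposed. We show that the density of the sample maximum can be estimated consistently in $L_1$ over this class if and only if
$$\sum_k \frac{e^{-2\pi\mu_k}}{\mu_k}=\infty .$$
When the series diverges, $\mu_k\to\infty$ and $s_k\sim Ak$, its partial sums determine the logarithm of the minimax risk to first order. They also determine, with the exact constant on the logarithmic scale, how far beyond the sample one can extrapolate.

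*MSC:* primary 62G32; secondary 62G07; 62C20; 26E10

*Keywords:* Density estimation; Maxima; Extreme values; Minimax risk; Extrapolation; Quasi-analytic classes

## 1. Introduction and main result

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ and distribution function $F$, and put $\bar F=1-F$. The largest of $m$ such observations has density $g_m=mfF^{m-1}$. We ask what must be known about $f$ in order to estimate $g_m$ for $m\ge n$.

The customary answer is that $F$ should lie in the domain of attraction of an extreme value law, with some control on the speed of convergence; see Dekkers and de Haan (1989) and de Haan and Ferreira (2006). Moriyama (2021, 2022) obtains rates for estimates of $F^m$ and $g_m$ under tail expansions of this kind. Some assumption is needed, as Beirlant and Devroye (1999) proved.

**Theorem 1.** *Every sequence of estimates $f_n$ of $g_n$ satisfies $\inf_n\mathbf E\int|f_n-g_n|\ge 1/49$ for at least one infinitely differentiable density $f$.*

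Related negative results are due to Novak (2010) and Mossel and Ohannessian (2019). They leave open whether quantitative smoothness can take the place of the domain of attraction. We show that it can, and we find exactly how much is required.

Smoothness is measured on the natural scale of the tail. Put
$$Q(s)=F^{-1}(1-e^{-s}),\qquad \psi=\log Q',\qquad \xi=\psi'.$$
Then $\xi(s)$ is the derivative of $\bar F/f$ at $Q(s)$. It is constant for generalized Pareto laws, and von Mises' condition for attraction is that it converges. Fix
$$-\tfrac12<a<b,\qquad 0<\mu_1\le\mu_2\le\cdots,\qquad 0\le s_0\le s_1\le\cdots,$$
all finite. Let $\mathscr F$ be the class of densities such that $Q$ is $C^2$ with $Q'>0$ on $(s_0,\infty)$, $\xi$ is $C^k$ on $(s_k,\infty)$, and
$$a\le\xi(s)\le b\quad(s>s_0),\qquad |\xi^{(k)}(s)|\le\mu_1\cdots\mu_k\quad(s>s_k,\ k\ge1).$$
We also write $F\in\mathscr F$.

The index may oscillate forever. For example, $\xi(s)=1+\sin s$ is allowed when $\mu_k=1$ and $[a,b]=[0,2]$, and this law lies in no domain of attraction. The thresholds $s_k$ make room for the familiar laws. Suppose that $\xi$ has a limit in $(a,b)$ and is analytic and bounded far out in a sector around the positive axis, as for the normal, Weibull and Student laws. Then Cauchy's inequalities put $f$ in $\mathscr F$, whatever the $\mu_k$, provided that $s_k=A(k+1)$ with $A$ large.

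For comparison, we recall the theorem of Denjoy and Carleman (see Koosis, 1988).

**Theorem 2.** *There is a nonzero bounded smooth function $u$ on the line that vanishes on a half-line and satisfies $|u^{(k)}|\le\mu_1\cdots\mu_k$ for all $k\ge1$ if and only if $\sum 1/\mu_k<\infty$.*

Our estimate is of minimum distance type. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered data, let $w(x)=\sqrt x\,(1+\log x)$, and define
$$\Delta_n(G)=\max_{1\le i\le n}\frac{|n\bar G(X_{(i)})-i|}{w(i)} .$$
List a countable subset of $\mathscr F$ that is dense for the supremum distance between distribution functions. Let $F^*$, with density $f^*$, be the first member of the list with $\Delta_n(F^*)<\inf_{\mathscr F}\Delta_n+1$. We estimate $g_m$ by $g_m^*=mf^*(F^*)^{m-1}$. Apart from the class, there is nothing to tune.

**Main Theorem.** *Consider the series*
$$\sum_{k=1}^\infty\frac{e^{-2\pi\mu_k}}{\mu_k}.\tag{1}$$

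(i) *If (1) diverges, then*
$$\lim_{n\to\infty}\ \sup_{f\in\mathscr F}\mathbf E\int|g_n^*-g_n|=0 .$$

(ii) *If (1) converges, there is a $c>0$, depending only on $\mathscr F$, with the following property. For every sequence of estimates $F_n$ of $F^n$, some $f\in\mathscr F$ satisfies*
$$\limsup_{n\to\infty}\mathbf E\sup_x|F_n(x)-F^n(x)|\ge c .$$
*The same holds for the $L_1$ error of estimates of $g_n$. The density $f$ can be taken decreasing and infinitely differentiable in the interior of its support.*

Thus either one estimate is uniformly consistent in total variation, or no estimate is even pointwise consistent in the supremum norm. The criterion does not involve $a$, $b$ or the $s_k$.

The condition is far stronger than the one in Theorem 2. For
$$\mu_k=\frac p{2\pi}\log(k+1),\tag{2}$$
consistent estimation is possible if and only if $p\le1$. If $p>1$ and all $s_k=0$, every admissible $\xi$ is an entire function, and estimation is still impossible.

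The series also governs the risk and the range of extrapolation. Let
$$R(n,m)=\inf_{f_n}\ \sup_{f\in\mathscr F}\mathbf E\int|f_n-g_m|,$$
where the infimum is over all estimates based on $n$ observations. With $a_-=\max(0,-a)$, put
$$I(\lambda)=\max_{a_-\le y\le 1/2}\Big(\frac{\sin2\pi y}{\pi^2}-\lambda y\Big)^+,\qquad
\lambda^*=\begin{cases}2/\pi,& a\ge0,\\[2pt] \dfrac{\sin 2\pi a}{\pi^2a},& a<0.\end{cases}$$
By concavity of the sine on $[0,\pi]$, $I(\lambda)>0$ exactly when $\lambda<\lambda^*$.

**Second Theorem.** *Assume that (1) diverges, that $\mu_k\to\infty$, and that $s_k/k\to A\in(0,\infty)$. Put*
$$S_n=\sum_{k\le(\log n)/A}\frac{e^{-2\pi\mu_k}}{\mu_k}.$$
*Let $m=m_n\ge n$ satisfy $\log(m/n)/S_n\to\lambda\in[0,\infty)$. Then*
$$R(n,m)=\exp\{-(I(\lambda)+o(1))S_n\},$$
*and the maximal risk of $g_m^*$ has the same form. In particular, $R(n,m)\to0$ if $\lambda<\lambda^*$. If $\lambda>\lambda^*$, then $\liminf R(n,m)>0$.*

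As an illustration, take $a\ge0$, $s_k\sim Ak$, and the critical case $p=1$ of (2). Then $S_n\sim2\pi\log\log\log n$, so that
$$R(n,n)=(\log\log n)^{-2/\pi+o(1)} .$$
For $m\sim n(\log\log n)^\beta$, uniformly consistent estimation is possible if $0<\beta<4$ and impossible if $\beta>4$. When $p<1$, $S_n$ is of order $(\log n)^{1-p}/\log\log n$.

Our last result gives polynomial rates for the smoothest classes, and an estimate that does not need the parameters of the class.

**Third Theorem.** (i) *If $\mu_k$ is bounded and $s_k=O(k)$, there is a $c>0$ such that $R(n,m)\le n^{-c}$ for all large $n$ and all $n\le m\le n^{1+c}$.*

(ii) *There is one sequence of estimates $f_n$ such that $\mathbf E\int|f_n-g_n|\to0$ whenever $f$ belongs to some class $\mathscr F$ with $\mu_k\le(2\pi)^{-1}\log k+O(1)$ and $s_k=O(k)$.*

We do not treat $a\le-1/2$, consistency at $\lambda=\lambda^*$, or the computation of $F^*$. Unlike Theorem 1, part (ii) of the Main Theorem is a statement along a subsequence.

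The constant $2\pi$ arises as follows. About $e^{-t}$ observations exceed $Q(\log n+t)$, so for $t<0$ the tail is known there with relative error about $e^{t/2}$. A bounded perturbation of that size has a Fourier transform that is analytic in a strip of width $1/2$. The Poisson kernel of this strip decays like $e^{-2\pi|x|}$.

The principle that a very smooth nonzero function cannot decay too quickly is classical; see Hirschman (1950), Mandelbrojt (1952) and Koosis (1988). Lemma 3 below is a finite, quantitative version of it. Sharp bounds for extrapolating analytic and entire functions from perturbed values, in other settings, are given by Demanet and Townsend (2019) and Batenkov et al. (2019). We also use cutoffs made by repeated convolution (Hörmander, 1983, Chapter 1), the minimum distance method (Wolfowitz, 1957), and the two-point and hypercube arguments of Le Cam and Assouad (see Tsybakov, 2009). The idea of hiding independent bits at successive scales of the tail comes from Beirlant and Devroye (1999).

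## 2. Proofs

Positive constants $c,C$ may depend on the class and on parameters declared fixed. They never depend on $n$, $m$, $K$ or the member of the class. We write
$$\omega(x)=\frac{e^{-2\pi x}}x,\qquad \kappa(y)=\frac{\sin2\pi y}{\pi^2},\qquad \hat u(\zeta)=\int u(t)e^{i\zeta t}\,dt .$$
The letter $\nu$ denotes a positive nondecreasing sequence, and $\nu+\delta$ is the sequence $(\nu_k+\delta)$. We put $M_k(\nu)=\nu_1\cdots\nu_k$ and $M_0(\nu)=1$.

The first lemma localizes a function at the cost of an arbitrarily small shift of $\nu$.

**Lemma 1.** *Fix $\delta,\theta>0$.*

(i) *There is a real function $\varphi$ with $\varphi(0)=1$ and $|\varphi^{(j)}(t)|\le C\delta^j(1+|t|)^{-3}$ for all $j\ge0$. If $|u^{(k)}|\le M_k(\nu)$ for $0\le k\le K$, then for these $k$*
$$|(\varphi u)^{(k)}(t)|\le CM_k(\nu+\delta)(1+|t|)^{-3}.$$

(ii) *There is a $\sigma=\sigma(\delta,\theta)$ with the following property. For $K\ge1$ and $\ell\ge\theta K$ there is a $\chi\in C^K(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[-\ell/2,\ell/2]$ and to $0$ off $[-\ell,\ell]$, such that*
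$$|(\chi u)^{(k)}|\le CM_k(\nu+\delta),\qquad 0\le k\le K,$$
*whenever $\nu_1\ge\sigma$ and $|u^{(k)}|\le M_k(\nu)$ on $[-\ell,\ell]$ for $0\le k\le K$.*

**Proof.** Since $\nu$ is nondecreasing, expansion of the product on the right gives
$$\sum_{j=0}^k\binom kj x^jM_{k-j}(\nu)\le M_k(\nu+x),\qquad x\ge0.\tag{3}$$
For (i), let $\hat\varphi$ be real, even and smooth, with support in $[-\delta/2,\delta/2]$ and integral $2\pi$. Fourier inversion and three integrations by parts give the bounds on $\varphi^{(j)}$. Then apply Leibniz's rule and (3).

For (ii), convolve the indicator of $[-3\ell/4,3\ell/4]$ with the uniform density on $[-\ell/8,\ell/8]$, and then $K$ times with the uniform density on $[-\ell/(8K),\ell/(8K)]$. Call the result $\chi$. From $|\sin z/z|\le(1+z^2/3)^{-1/2}$ we get
$$|\hat\chi(x)|\le\min\Big(\frac{3\ell}2,\frac{16}{\ell x^2}\Big)\Big(1+\frac{\theta^2x^2}{192}\Big)^{-K/2}.$$
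The integral of the first factor does not depend on $\ell$. The function $(1+\theta^2x^2/192)^{1/2}$ is convex with positive slope at $\delta$, so it is at least $1+(|x|-\delta)^+/\sigma$ for a suitable $\sigma$. By Leibniz's rule and (3),
$$|(\chi u)^{(k)}|\le\int M_k(\nu+|x|)\,|\hat\chi(x)|\,dx\le M_k(\nu+\delta)\int\Big(1+\frac{(|x|-\delta)^+}\sigma\Big)^K|\hat\chi(x)|\,dx .$$
The last integral is at most $C$. □

For $\rho>0$ and $\zeta=x+iy$ in the strip $0<y<1/2$, define
$$\Lambda_\rho(\zeta)=2i\int_\rho^\infty\frac{\sinh2\pi\zeta}{\cosh2\pi u-\cosh2\pi\zeta}\,\log\frac u\rho\,du,\qquad \Phi_\rho=e^{\Lambda_\rho}.$$
The formula also defines an analytic function for $|x|<\rho$. We have $\Phi_\rho(-\bar\zeta)=\overline{\Phi_\rho(\zeta)}$, $\Phi_\rho(iy)>0$ and $\Phi_\rho(0)=1$.

**Lemma 2.** (i) *In the strip, $|\Phi_\rho|\le1$ and $1/|\Phi_\rho|$ grows at most linearly. The modulus extends continuously to the edges. It equals $\min(1,\rho/|x|)$ for $y=0$ and $1$ for $y=1/2$.*

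(ii) *$|\Phi_\rho(x+iy)|\le\min\{\Phi_\rho(iy),\,(\rho/|x|)^{1/2-y}\}$.*

(iii) *As $\rho\to\infty$, $\Lambda_\rho(\zeta)/\omega(\rho)\to i\pi^{-2}\sinh2\pi\zeta$, uniformly on compact subsets of $\mathbb C$. In particular, $\Lambda_\rho(iy)/\omega(\rho)\to-\kappa(y)$.*

**Proof.** The kernel in $\Lambda_\rho$, including the factor $2i$, equals $-i[\coth\pi(\zeta-u)+\coth\pi(\zeta+u)]$. Taking real parts gives
$$-\log|\Phi_\rho(x+iy)|=\int P_y(x-u)\log^+\frac{|u|}\rho\,du,\qquad P_y(x)=\frac{\sin2\pi y}{\cosh2\pi x-\cos2\pi y}.$$
Here $P_y$ is the Poisson kernel for the lower edge of the strip. It has mass $1-2y$, and its first absolute moment is bounded in $y$. Since $\log^+(|u|/\rho)$ is Lipschitz, (i) follows.

The kernel is even and unimodal, and $\log^+(|u|/\rho)$ increases with $|u|$. So the integral is smallest at $x=0$. Also, at least half of the mass of $P_y(x-\cdot)$ lies on $|u|\ge|x|$. This proves (ii).

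Part (iii) follows from $\int_\rho^\infty e^{-2\pi u}\log(u/\rho)\,du\sim\omega(\rho)/(4\pi^2)$. □

The next lemma is the extrapolation inequality on which all the upper bounds rest.

**Lemma 3.** *Fix $y\in(0,1/2)$, $\varepsilon\in(0,1)$ and $\theta>0$. Fix $\sigma$ sufficiently large, depending on these, and a sequence $\nu$ with $\nu_1\ge\sigma$. For large $K$ put*
$$\ell=\theta K,\qquad D=(1-\varepsilon)\kappa(y)\sum_{k\le K}\omega(\nu_k).$$
*Then*
$$D\le y(1/2-y)\ell/4.\tag{4}$$
*Suppose that $H\in C^{K+2}[-\ell,\ell]$ satisfies $|H^{(k+2)}|\le M_k(\nu)$ for $0\le k\le K$, and that $|H(t)|\le(1+|t|)e^{t/2}$ for $-\ell\le t\le0$. Then*
$$|H'(t)|\le Ce^{yt-D},\qquad |t|\le\ell/2 .$$

**Proof.** Choose $\delta>0$ so that $y\pm\delta\in(0,1/2)$ and $\kappa(y\pm\delta)e^{-4\pi\delta}>(1-\varepsilon)\kappa(y)$. For large $\sigma$, Lemma 1(ii) applies, (4) holds because $D\le K\omega(\sigma)$, and Lemma 2(iii) gives
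$$\Phi_{\rho+2\delta}(i(y\pm\delta))\le\exp\{-(1-\varepsilon)\kappa(y)\omega(\rho)\},\qquad\rho\ge\sigma.\tag{5}$$
Since $H$ is bounded on $[-1,0]$ and $|H''|\le1$, we have $|H(u)|\le C(1+u^2)$ for $u\ge0$. Hence $|H(u)|\le C(1+|u|)e^{u/2}$ on all of $[-\ell,\ell]$.

For $|t|\le\ell/2$, put
$$G(u)=\varphi(u-t)\chi(u)H''(u),\qquad \Phi=\prod_{k\le K}\Phi_{\nu_k+2\delta}.$$
Then $G$ has compact support and $G(t)=H''(t)$. By Lemma 1, $\int|G^{(k)}|\le CM_k(\nu+2\delta)$ for $k\le K$. On the lower edge of the strip, therefore,
$$|\hat G(x)|\le C\min_{0\le k\le K}\frac{M_k(\nu+2\delta)}{|x|^k}=C|\Phi(x)|.$$
On the upper edge we integrate by parts twice, removing the derivatives from $H$. The functions $\chi'$ and $\chi''$ are bounded, by Lemma 1(ii) with $u=1$. So
$$|\hat G(x+i/2)|\le C(1+x^2)\int\frac{1+|u|}{(1+|u-t|)^3}\,du\le C(1+x^2)(1+|t|).$$
The function $\hat G(\zeta)/((\zeta+i)^2\Phi(\zeta))$ is analytic and of polynomial growth in the strip. Its modulus is at most $C(1+|t|)$ on both edges. By the Phragmén–Lindelöf theorem, the same bound holds inside.

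Let $y'=y-\delta$ if $t\ge0$, and $y'=y+\delta$ otherwise. Fourier inversion on $\operatorname{Im}\zeta=y'$ gives
$$|H''(t)|\le C(1+|t|)e^{y't}\int(1+x^2)|\Phi(x+iy')|\,dx,$$
and $(1+|t|)e^{y't}\le Ce^{yt}$. Fix $k_0$ with $k_0(1/2-y-\delta)\ge4$. By Lemma 2, the first $k_0$ factors of $\Phi$ have a product of modulus at most $C(1+x^2)^{-2}$. By Lemma 2(ii) and (5), the other factors contribute at most $Ce^{-D}$. Thus $|H''(t)|\le Ce^{yt-D}$.

Finally, the mean value theorem gives a $t_0\in[-\ell/2,-\ell/2+1]$ with $|H'(t_0)|\le C\ell e^{-\ell/4}$. By (4),
$$\ell e^{-\ell/4}\le Ce^{-y\ell/2-D}.\tag{6}$$
Integrating $H''$ from $t_0$ completes the proof. □

We now pass from functions to distributions. Let $F_0,F_1$ have densities, with $a\le\xi_0,\xi_1\le b$ on $(s_0,\infty)$. Put
$$h=\psi_0-\psi_1,\qquad \tau(s)=-\log\bar F_1(Q_0(s))-s .$$
If $s$ and $s+\tau(s)$ lie in $(s_0,\infty)$, then $Q_1(s+\tau(s))=Q_0(s)$. Differentiation gives
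$$\log(1+\tau'(s))=\psi_0(s)-\psi_1(s+\tau(s))=h(s)+O(|\tau(s)|).\tag{7}$$

**Lemma 4.** (i) *If $|\tau|\le\eta\le1/4$ on a closed interval of length one in $(s_0+1,\infty)$, then $|h-\tau'|\le C\eta$ and $|h|\le C\sqrt\eta$ there.*

(ii) *Suppose either that $s_*>s_0+1$ and $|\tau(s_*)|\le1/4$, or that $s_*=s_0=0$ and $Q_0(0+)=Q_1(0+)$, in which case $\tau(0)=0$. For $s>s_*$ put*
$$V(s)=e^{-a(s-s_*)}|\tau(s_*)|+\int_{s_*}^se^{-a(s-u)}|h(u)|\,du .$$
*If $|h|\le1$ on $(s_*,s]$ and $V(s)\le c$, then $|\tau(s)|\le CV(s)$ and $|\tau'(s)|\le C(V(s)+|h(s)|)$.*

**Proof.** (i) At some point of the interval $|\tau'|\le1/2$, so $|h|\le C$ there by (7). As $|h'|\le b-a$, we have $|h|\le C$ on the whole interval. Hence $c\le1+\tau'\le C$. Differentiating (7) gives $|\tau''|\le C$. Taylor's formula with step $\sqrt\eta$ then gives $|\tau'|\le C\sqrt\eta$. Thus $\log(1+\tau')=\tau'+O(\eta)$, and both claims follow from (7).

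(ii) We have $|Q_0(s_*)-Q_1(s_*)|\le C|\tau(s_*)|Q_1'(s_*)$ and $(Q_0-Q_1)'=Q_1'(e^h-1)$. Also, $Q_1'(u)\le e^{-a(s-u)}Q_1'(s)$ for $u\le s$. Therefore
$$|Q_0(s)-Q_1(s)|\le CV(s)Q_1'(s).$$
Within distance one of $s$, $Q_1'$ changes by a bounded factor. So $|\tau(s)|\le CV(s)$ when $V(s)$ is small, and (7) gives the bound on $\tau'$. □

Let $Z_m$ be the maximum of $m$ independent standard exponential variables, and let $p_m$ be its density. With $z=me^{-s}$, we have $p_m(s)=z(1-z/m)^{m-1}$. Hence, for $m\ge4$ and $s>0$,
$$p_m(s)+|p_m'(s)|\le C(z+z^2)e^{-z/2}\le Ce^{-|s-\log m|}.\tag{8}$$
For large $m$, also $p_m\ge c$ on $[\log m-2,\log m+2]$. Finally,
$$F_0^m(Q_0(s))=\mathbf P\{Z_m\le s\},\qquad F_1^m(Q_0(s))=\mathbf P\{Z_m\le s+\tau(s)\}.\tag{9}$$

**Proposition.** *Fix $y\in(a_-,1/2)$, $\varepsilon\in(0,1)$ and $\theta>0$. There are $\sigma$, $C$ and $K_0$ such that, whenever $K\ge K_0$, $\log n\ge s_K+2\theta K$ and $m\ge n$,*
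$$\sup_{f\in\mathscr F}\mathbf E\int|g_m^*-g_m|\le C\Big(\frac mn\Big)^y\exp\Big\{-(1-\varepsilon)\kappa(y)\sum_{k\le K}\omega(\max(\mu_k,\sigma))\Big\}.$$

**Proof.** Take $\sigma$, $\ell$ and $D$ from Lemma 3, with $\nu_k=\max(\mu_k,\sigma)$. Let $F_0=F$ be the true distribution function and let $F_1=F^*$. Put $B=\Delta_n(F)+1$, so that $\Delta_n(F_j)\le B$ for $j=0,1$.

*Step 1: the size of $B$.* We may write $\bar F(X_{(i)})=U_i=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. The vector $U$ is independent of $\Gamma_{n+1}$, so $(n+1)U_i-i=\mathbf E\{\Gamma_i-i\mid U\}$. Apply Jensen's inequality, and then Doob's inequality on the blocks $2^j\le i<2^{j+1}$. This gives
$$\mathbf EB^2\le C+C\,\mathbf E\sup_i\frac{(\Gamma_i-i)^2}{w(i)^2}\le C+C\sum_{j\ge0}(1+j)^{-2}\le C.$$

Let $C_1$ be a large constant, and put
$$L=\log\frac n{C_1B^4},\qquad d=e^{y(\log m-L)-D}\le CB^2(m/n)^ye^{-D}.$$
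It suffices to prove that $\int|g_m^*-g_m|\le Cd$ for every sample. The integral is at most 2, so we may assume that $d$ is smaller than a small constant. Then (4) gives
$$0\le\log n-L\le\log m-L\le D/y\le\ell/8,\qquad \log(1/d)\le D\le\ell/16.\tag{10}$$
In particular, $L-\ell-2>s_K$ if $K_0$ is large.

*Step 2: the bound on $\tau$ inside the sample.* Let $-L<t\le0$ and $x=Q_0(L+t)$. Put $z=n\bar F_0(x)=C_1B^4e^{-t}$, and let $i$ be the number of observations above $x$. By monotonicity,
$$|n\bar F_j(x)-i|\le1+Bw(i+1)\le2Bw(i+1),\qquad j=0,1 .$$
Suppose that $i+1>4z$. Since $w(u)\le Cu^{3/4}$, the right side is then at most $(i+1)/4$ for $C_1$ large, whereas $i-z>(i+1)/4$. This contradiction shows that $i+1\le4z$. Hence
$$|e^{-\tau(L+t)}-1|\le \frac{4Bw(4z)}z\le \frac{CB\,(1+\log(C_1B^4))}{(C_1B^4)^{1/2}}\,(1+|t|)e^{t/2}.$$
The fraction tends to zero as $C_1\to\infty$, uniformly in $B\ge1$. So we can fix $C_1$ such that
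$$|\tau(L+t)|\le\tfrac15(1+|t|)e^{t/2}\le\tfrac14,\qquad -L<t\le0.\tag{11}$$

*Step 3: extrapolation.* Put $H(t)=\int_{-\ell}^th(L+u)\,du$. By (11) and Lemma 4(i), for $-\ell\le t\le0$,
$$|H(t)|\le|\tau(L+t)|+|\tau(L-\ell)|+C\int_{-\ell}^t(1+|u|)e^{u/2}du\le C(1+|t|)e^{t/2}.$$
Also, $H''(t)=(\xi_0-\xi_1)(L+t)$. So $|H^{(k+2)}|\le CM_k(\nu)$ on $[-\ell,\ell]$ for $0\le k\le K$. Lemma 3, applied to $H/C$, yields
$$|h(s)|\le Ce^{y(s-L)-D}=Cd\,e^{y(s-\log m)},\qquad|s-L|\le\ell/2 .$$

*Step 4: the $L_1$ error.* Let $J=\{s:|s-\log m|\le\log(1/d)\}$. By (10), $J\subset[L-\ell/2,L+\ell/2]$. Use Lemma 4(ii) with $s_*=L-\ell/2$. From (6), (11), Step 3 and $y+a>0$, we get $V(s)\le Cd\,e^{y(s-\log m)}$ on $J$. Up to the right end of $J$, the bounds on $V$ and $|h|$ are at most $Cd^{1-y}$, which is small. Thus
$$|\tau(s)|+|\tau'(s)|\le Cd\,e^{y(s-\log m)},\qquad s\in J.$$
Since $\int|g_m^*-g_m|=2\int(g_m-g_m^*)^+$, (8) and (9) give
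$$\begin{aligned}\int|g_m^*-g_m|&\le2\mathbf P\{Z_m\notin J\}+2\int_J\big|p_m(s)-p_m(s+\tau(s))(1+\tau'(s))\big|\,ds\\&\le Cd+Cd\int e^{-|u|+yu}\,du\le Cd.\qquad\square\end{aligned}$$

For the lower bounds we specify a distribution by a function $\psi$ on $[0,\infty)$ with $a\le\psi'\le b$, setting $Q(s)=\int_0^se^{\psi}$. Its density satisfies $f(Q(s))=e^{-s-\psi(s)}$, so it decreases on its support.

**Lemma 5.** *Let $F_0,F_1$ be of this form, and let $L=\log n$ with $n$ large. Suppose that, for a sufficiently small constant $c_1$,*
$$|h(L+t)|\le c_1e^{t/2}\quad(-L<t\le0),\qquad\int_{-L}^0h(L+t)^2e^{-t}\,dt\le1 .$$
*Then, for any estimate of a parameter with values in a metric space, the expected errors under $F_0$ and $F_1$ add up to at least $c$ times the distance between the two parameter values.*

**Proof.** Use Lemma 4(ii) with $s_*=0$. The function $e^{-t/2}V(L+t)$ is the convolution of $e^{-t/2}|h(L+t)|1_{t>-L}$ with the integrable function $e^{-(a+1/2)t}1_{t>0}$. Hence $V\le Cc_1$ on $(0,L]$, and Young's inequality gives $\int_{-L}^0V(L+t)^2e^{-t}dt\le C$.

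At $Q_0(s)$, the ratio $f_1/f_0$ equals $e^{-\tau(s)}(1+\tau'(s))$. Therefore
$$\int(\sqrt{f_0}-\sqrt{f_1})^2\le C\int_0^L(V^2+h^2)e^{-s}ds+\bar F_0(Q_0(L))+\bar F_1(Q_0(L))\le\frac Cn .$$
By Le Cam's inequality,
$$\int\min(f_0^{\otimes n},f_1^{\otimes n})\ge\frac12\Big(\int\sqrt{f_0f_1}\Big)^{2n}\ge c .$$
Now integrate the triangle inequality against this minimum. □

We next construct the perturbations. Suppose that $\mu_k\to\infty$. Fix $\delta>0$ and $\sigma\ge2$, and set
$$\nu_1=\sigma,\qquad\nu_{k+1}=\max(\mu_k-\delta,\sigma).$$
Then $\omega(\nu_{k+1})\sim e^{2\pi\delta}\omega(\mu_k)$, and
$$M_{k+1}(\nu+\delta)\le CM_k(\mu),\qquad k\ge0.\tag{12}$$
Let $\Phi=\prod_{k\le K}\Phi_{\nu_k}$. If (1) converges, we allow $K=\infty$. By Lemma 2(iii), the product then converges to an analytic function without zeros in the strip.

For a real smooth function $q$ of compact support, define
$$v(t)=\frac1{2\pi}\int_{\operatorname{Im}\zeta=y}\Phi(\zeta)\hat q(\zeta)e^{-i\zeta t}\,d\zeta.\tag{13}$$
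This function is real and smooth. Since $|\Phi|\le1$ and $\hat q$ decreases rapidly, it does not depend on $y\in[0,1/2]$; on the edges we use the almost everywhere boundary values of $\Phi$.

Put $\tilde q(t)=q(t)e^{-t/2}$ and $N=\|\hat q\|_1+\|\tilde q\|_2+\|\tilde q'\|_2$, with norms taken on the real line. Then
$$|v^{(k)}|\le NM_k(\nu)\quad(0\le k\le K),\qquad|v(t)|\le Ne^{t/2},\qquad\int v(t)^2e^{-t}dt\le N^2.\tag{14}$$
The first bound comes from $y=0$, where $|x|^k|\Phi(x)|\le M_k(\nu)$. The other two come from $y=1/2$, by the Cauchy–Schwarz inequality and Plancherel's theorem.

**Proof of the Main Theorem.** (i) If (1) diverges, so does $\sum\omega(\max(\mu_k,\sigma))$ for every $\sigma$: its terms are either constant or eventually those of (1). In the Proposition take $m=n$, let $n\to\infty$, and then let $K\to\infty$.

(ii) If (1) converges, then $\mu_k\to\infty$. Use (13) with $\delta=1$, $\sigma=2$, $K=\infty$ and any $q\not\equiv0$. Then $v\not\equiv0$. After translating $q$ we may assume that $v(0)\ne0$. Put $u=\varphi v$. By Lemma 1(i), (12) and (14),
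$$|u(t)|\le C(1+|t|)^{-3},\qquad|u^{(k+1)}(t)|\le CM_k(\mu)(1+|t|)^{-3}\quad(k\ge0).$$
Fix $\gamma\in(a,b)$. For $\beta\in\{0,1\}^{\mathbb N}$, let $F_\beta$ correspond to
$$\psi_\beta(s)=\gamma s+\eta\sum_{j\ge1}\beta_j\,u(s-j\log2).$$
The sum $\sum_j(1+|s-j\log2|)^{-3}$ is bounded in $s$. So for a small fixed $\eta>0$, every $F_\beta$ belongs to $\mathscr F$.

Let $n=2^j$ be large and $L=\log n$. Let $\beta,\beta'$ differ only in coordinate $j$. For this pair $h(L+t)=\pm\eta u(t)$, so by (14) Lemma 5 applies if $\eta$ is small.

Put $d=\sup_x|F_\beta^n(x)-F_{\beta'}^n(x)|$. If $d$ is below a small constant, then (9) and the lower bound on $p_n$ give $|\tau|\le Cd\le1/4$ on $[L,L+1]$. Lemma 4(i) then gives $\eta|u(0)|\le C\sqrt d$. In either case $d\ge c$, uniformly in $j$ and $\beta$.

Let
$$r_j(\beta)=\mathbf E_\beta\min\Big(1,\ \sup_x|F_n(x)-F_\beta^n(x)|\Big),\qquad n=2^j.$$
Lemma 5 shows that $r_j(\beta)+r_j(\beta')\ge c$. Now draw the bits of $\beta$ independently and uniformly. The mean of $r_j(\beta)$ is at least $c/2$ for all large $j$. By Fatou's lemma applied to $1-r_j$, the mean of $\limsup_jr_j(\beta)$ is at least $c/2$. So some $\beta$ has $\limsup_jr_j(\beta)\ge c/2$.

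For an estimate $f_n$ of $g_n$, apply this to $F_n(x)=\int_{-\infty}^xf_n$, taking $F_n=0$ if $f_n$ is not integrable. □

**Proof of the Second Theorem.** Put $L=\log n$ and $T=\log(m/n)$. The terms $\omega(\mu_k)$ are nonincreasing, so their averages are nonincreasing as well. Consequently, if $K\sim xL/A$ with $x>0$, all limit points of $S_n^{-1}\sum_{k\le K}\omega(\mu_k)$ lie between $1$ and $x$.

For the upper bound, apply the Proposition with $\varepsilon<1/3$, $\theta=\varepsilon A$ and $K=\lfloor(1-3\varepsilon)L/A\rfloor$. Then $s_K+2\theta K\le L$ for large $n$. The logarithm of the maximal risk of $g_m^*$ is therefore at most
$$\big(\lambda y-(1-\varepsilon)(1-3\varepsilon)\kappa(y)+o(1)\big)S_n .$$
Let $\varepsilon\to0$, optimize over $y\in(a_-,1/2)$, and recall that the risk is at most 2. This gives the upper bound.

The lower bound takes four steps.

*Step 1: choice of parameters.* Fix $\varepsilon\in(0,1)$ and $\gamma\in(a,b)$, with $\gamma<0$ if $a<0$. Put
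$$K=\lceil(1+2\varepsilon)L/A\rceil,\qquad\ell=\varepsilon L,\qquad\delta=\varepsilon,\qquad\theta=\varepsilon A/4 .$$
Take $\sigma\ge2$ and $\chi$ from Lemma 1(ii). Define $\nu$ and $\Phi$ as in the construction above, and let $W=\sum_{k\le K}\omega(\nu_k)$.

Then $W\to\infty$ and $W=o(L)$. The limit points of $W/S_n$ lie in $[1,(1+2\varepsilon)e^{2\pi\varepsilon}]$. It is enough to argue along subsequences on which $W/S_n$ converges. On such a subsequence $T/W\to\lambda'$, where
$$\lambda e^{-2\pi\varepsilon}/(1+2\varepsilon)\le\lambda'\le\lambda .$$

Let $y$ maximize $\kappa(y)-\lambda'y$ on $[\gamma_-,1/2]$, where $\gamma_-=\max(0,-\gamma)$. Then $y<1/2$, and one of three cases occurs:

- (A) $y+\gamma>0$ and $\kappa'(y)=\lambda'$;
- (B) $y=-\gamma>0$ and $\kappa'(y)\le\lambda'$;
- (C) $y=0<\gamma$ and $\kappa'(0)=2/\pi<\lambda'$.

Fix a smooth $r\ge0$ of compact support. In cases (A) and (B), take its support in $[-\varepsilon,\varepsilon]$, with $r(0)>0$. In case (C), take its support in $[0,\infty)$, with $r(\lambda'-2/\pi)>0$. Define $v$ by (13) with
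$$q(t)=e^{yt}r(t/W).$$
In cases (A) and (B), the inequality $\|\hat q\|_1\le C(\|q\|_2+\|q'\|_2)$ gives $N\le Ce^{\varepsilon W}$. In case (C), $\|\hat q\|_1=\|\hat r\|_1$ and $q$ vanishes on the negative axis, so $N\le C$.

*Step 2: the shape of $v$.* By Lemma 2(iii), $W^{-1}\sum_{k\le K}\Lambda_{\nu_k}(\zeta)\to i\pi^{-2}\sinh2\pi\zeta$ uniformly for $|\zeta|\le1$. The derivatives then converge uniformly near $iy$. So for each real $x$,
$$\Phi(iy+x/W)/\Phi(iy)\to e^{ix\kappa'(y)} .$$
The left side has modulus at most one, by Lemma 2(ii). Since $\hat q(x+iy)=W\hat r(Wx)$, dominated convergence in (13) gives
$$v(t)=e^{yt}\Phi(iy)\big[r(t/W-\kappa'(y))+o(1)\big],\tag{15}$$
uniformly in $t$.

*Step 3: two distributions.* For a small constant $c_0$, put
$$\eta=c_0\min\Big(\frac1N,\ \frac{e^{-yT}}{\Phi(iy)}\Big),\qquad\alpha=\eta e^{yT}\Phi(iy)\le c_0 .$$
Since $\log\Phi(iy)=-(\kappa(y)+o(1))W$, we have
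$$\alpha\ge c_0\min\big(1,\ \exp\{-(\kappa(y)-\lambda'y+\varepsilon+o(1))W\}\big).\tag{16}$$
In case (C), moreover, $\alpha\ge c$, because $\Phi(0)=1$ and $N\le C$.

Let $F_0,F_1$ correspond to
$$\psi_0(s)=\gamma s,\qquad\psi_1(s)=\gamma s+\eta(\chi v)(s-L).$$
For large $n$ we have $s_K>L+\ell$. So the conditions of order $k\ge K$ in the definition of $\mathscr F$ concern only points where $\xi_1=\gamma$. The conditions of order $k<K$ follow from (14), Lemma 1(ii) and (12), if $c_0$ is small. Thus both distributions belong to $\mathscr F$. By (14), Lemma 5 applies to them.

*Step 4: their separation.* We have
$$\frac{Q_1(\log m)-Q_0(\log m)}{Q_0'(\log m)}=\int_{-L}^Te^{\gamma(t-T)}\big(e^{\eta\chi(t)v(t)}-1\big)\,dt.\tag{17}$$
By (14), the range $t<-BW$ contributes $O(e^{-\gamma T-(\gamma+1/2)BW})$. Both $T$ and $\log(1/\alpha)$ are $O(W)$. So this contribution is $o(\alpha)$ for a large constant $B$, which does not depend on $c_0$.

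On $[-BW,T]$ we have $\chi=1$ for large $n$. By (15), this range contributes
$$\alpha\int_{-BW}^Te^{(\gamma+y)(t-T)}\big[r(t/W-\kappa'(y))+o(1)+O(c_0)\big]\,dt .$$
In cases (A) and (C), the last integral equals
$$\frac{r(\lambda'-\kappa'(y))}{\gamma+y}+o(1)+O(c_0).$$
In case (B), it equals
$$W\Big[\int_{-\infty}^{\lambda'-\kappa'(y)}r+o(1)+O(c_0)\Big].$$
The leading term is positive in every case. So (17) is at least $c\alpha$ when $c_0$ is small and $n$ is large.

It follows that $Q_1(\log m)\ge Q_0(\log m+c'\alpha)$ for some $c'>0$. At the point $x=Q_1(\log m)$, therefore,
$$F_0^m(x)-F_1^m(x)\ge\mathbf P\{\log m<Z_m\le\log m+c'\alpha\}\ge c\alpha .$$
Hence the two densities of the maximum are at $L_1$ distance at least $c\alpha$. Lemma 5 yields
$$R(n,m)\ge c\alpha .$$
Insert (16), and let $\varepsilon\to0$ and $\gamma\downarrow a$. This gives $\liminf S_n^{-1}\log R(n,m)\ge-I(\lambda)$.

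Finally, let $\lambda>\lambda^*$. If $a\ge0$ and $\varepsilon$ is small, then $\lambda'>2/\pi$. We are then in case (C), and $\alpha\ge c$. If $a<0$, then $\kappa(y)-\lambda y\le-(\lambda-\lambda^*)a_-<0$ on $[a_-,1/2]$. For $\gamma$ near $a$ and $\varepsilon$ small, it follows that $\kappa(y)-\lambda'y+\varepsilon<0$ on $[\gamma_-,1/2]$. By (16), $\alpha=c_0$ for large $n$. In both cases $\liminf R(n,m)>0$. □

**Proof of the Third Theorem.** (i) In the Proposition, fix $y$ and take $\varepsilon=1/2$, $\theta=1$ and $K=\lfloor c'\log n\rfloor$. Choose $c'$ so small that $s_K+2K\le\log n$ for large $n$. Since $\mu_k$ is bounded, the sum in the exponent is at least a constant times $K$. The risk is thus at most $C(m/n)^yn^{-c''}$ for some $c''>0$, and the claim follows.

(ii) Let $\mathscr F_j$ be the class with
$$a=-\tfrac12+\tfrac1j,\qquad b=j,\qquad\mu_k=j+\frac{\log k}{2\pi},\qquad s_k=j(k+1).$$
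These classes increase with $j$, and their union contains every density in the statement. For each of them, (1) diverges. By the Main Theorem, there are $n_1<n_2<\cdots$ such that the estimate built for $\mathscr F_j$ has risk at most $1/j$ on $\mathscr F_j$ for all $n\ge n_j$. Use that estimate when $n_j\le n<n_{j+1}$. □
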